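# Sequential Lagrange Multipliers and Exact Marginal Values of Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex program with finite value on a reflexive Banach space always has a sequence of multipliers that solves its sequential Lagrangian dual. The upper limit of such a sequence bounds the directional derivative of the value function from below. This paper asks when one sequence makes the bound exact in all directions at once, with no regularity condition. For programs with $m$ convex inequality constraints, such a sequence is guaranteed to exist if and only if $m\le 3$. The threshold becomes $m\le 4$ for differentiable constraints and disappears for analytic ones. An exact sequence also exists for every semidefinite program with a real-valued convex objective and finite value. A program with four constraints is constructed which has a Lagrange multiplier and satisfies the closed cone condition, but for which not even countably many sequences suffice. As an application, the upper limits of sequences of affine functions on $\mathbb R^d$ are precisely the convex functions with $F_\sigma$ strict sublevel sets when $d\le2$, and this fails for every $d\ge3$.

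## 1 Introduction and Preliminaries

We study the convex program

$$
(P)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g(x)\in -S .
$$

Throughout, $X$ is a reflexive Banach space, $S$ is a closed convex cone in a Banach space $Z$, $f:X\to\mathbb R$ is continuous and convex, and $g:X\to Z$ is continuous and $S$-convex. **We always assume that $\alpha:=\inf(P)$ is finite**, and we fix a feasible point $x_0$. The value function and the **marginal value** in the direction $z\in Z$ are

$$
F(z)=\inf\{f(x)\mid g(x)+z\in -S\},\qquad 
p(z)=F'(0;z)=\inf_{t>0}\frac{F(tz)-\alpha}{t}\in[-\infty,+\infty].
$$

Let $S^+\subset Z'$ be the positive polar of $S$, and let $L(x,\lambda)=f(x)+\lambda g(x)$. Dinh, Jeyakumar and Lee [5] proved that there is always a sequence $\Lambda=(\lambda_n)\subset S^+$ with

$$
\inf_{x\in X}\liminf_{n\to\infty}L(x,\lambda_n)=\alpha .
$$

We call such a sequence a **sequential multiplier**. For related limiting and sequential conditions see [3, 9, 14]. The stability theorem of [5] says that a sequential multiplier satisfies $F(z)\ge F(0)+\Lambda(z)$, where

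$$
\Lambda(z):=\limsup_{n\to\infty}\lambda_n z .
$$

An ordinary multiplier gives a linear lower estimate, so it cannot in general describe all marginal values. The function $\Lambda(\cdot)$, like $p$, is sublinear and may take infinite values. This raises the following question.

*Is there one sequential multiplier $\Lambda$ such that $\Lambda(z)=F'(0;z)$ for every $z\in Z$?*

We call such a multiplier **exact**. It would carry the entire first-order sensitivity of $(P)$, even when there is a duality gap or no ordinary multiplier exists.

The formulas known to us let the multipliers depend on the direction. In finite dimensions, the support function of the set of ordinary multipliers is the closure of $p$. If $F$ is closed and proper, then $p$ is a limit of support functions of $\epsilon$-subdifferentials [12, Theorems 23.2 and 23.6]. Basu, Martin and Ryan [1] study a dual pricing property of semi-infinite linear programs in which each perturbation has its own dual solution. Generalized multipliers that exist without a constraint qualification include the polynomial Kuhn–Tucker vectors of Kortanek and Soyster [10] and the astral dual subgradients of Dudík, Schapire and Telgarsky [6]. The latter correspond to sequences that converge in every direction, and so each gives an odd function of $z$. We know of no earlier treatment of the question above.

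Our main result is that, for programs with $m$ convex inequality constraints, the answer depends on $m$ and on smoothness as follows.

| Constraints | Every such program has an exact multiplier |
|---|---|
| continuous | if and only if $m\le3$ |
| differentiable, or $C^\infty$ | if and only if $m\le4$ |
| real analytic | for every $m$ |

The first positive result holds for any cone $S$ when $\dim Z\le3$. Exact multipliers also exist for finite dimensional programs with semialgebraic constraints, including semidefinite programs, whatever the convex objective. These are results about classes of programs; we do not characterize the individual programs that have an exact multiplier. Section 2 gives a dual description of $p$, Section 3 proves the positive results, and Section 4 the negative ones. Section 5 treats upper limits of affine functions and linear equations in infinite dimensions.

We write $\sigma_M$ for the support function of a set $M$, and $\operatorname{dom}p=\{z\mid p(z)<+\infty\}$. The **closed cone condition** of [5] requires $\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda g)^*$ to be weak\* closed. The following known facts will be used.

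**Lemma 1.1** *In finite dimensions the following statements hold.*

(i) [12, Theorems 7.2 and 10.1] *On a relatively open convex subset of its domain, a convex function is either identically $-\infty$, or finite and continuous.*

(ii) [12, Corollary 9.1.3] *If $\Gamma_1,\Gamma_2$ are closed convex cones with $\Gamma_1\cap(-\Gamma_2)=\{0\}$, then $\Gamma_1+\Gamma_2$ is closed.*

(iii) (Hardt [7]; see [2, Theorem 9.3.2]) *If $G\subset\mathbb R^d\times\mathbb R^m$ is semialgebraic, then $\mathbb R^m$ has a finite partition into semialgebraic sets $T_i$ with the following property. For each $i$ there are a possibly empty set $C_i$ and a homeomorphism of $T_i\times C_i$ onto $G\cap(\mathbb R^d\times T_i)$ of the form $(z,c)\mapsto(x_i(z,c),z)$.*

## 2 Dual Characterizations of Marginal Values

In this section $Z$ is an arbitrary Banach space. The first lemma restates [5, Theorem 5.1] without assuming that $(P)$ has a solution.

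**Lemma 2.1** *For a sequence $\Lambda\subset S^+$ the following statements are equivalent:*

(i) *$\Lambda$ is a sequential multiplier;*

(ii) *$\Lambda(z)\le p(z)$ for all $z\in Z$.*

**Proof.** [(i) ⇒ (ii)] If $t>0$ and $g(x)+tz\in-S$, then $\lambda_ng(x)\le-t\lambda_nz$. Hence $\alpha\le f(x)-t\Lambda(z)$. Take the infimum over $x$ and $t$.

[(ii) ⇒ (i)] For every $x$ we have $\Lambda(-g(x))\le p(-g(x))\le F(-g(x))-\alpha\le f(x)-\alpha$. Thus $\liminf_nL(x,\lambda_n)\ge\alpha$. For feasible $x$ this lower limit is at most $f(x)$, and (i) follows. □

For $k\ge1$ put

$$
B_k=\{x\mid \|x-x_0\|\le k\},\qquad 
M_k=\{\lambda\in S^+\mid L(x,\lambda)\ge\alpha-1/k\ \ \forall x\in B_k\}.
$$

These sets $M_k$ are convex, weak\* closed and decreasing in $k$. The next result is a variant of the $\epsilon$-subdifferential formula that does not require $F$ to be closed.

**Theorem 2.1** *The sets $M_k$ are nonempty, and $\sigma_{M_k}(z)$ decreases to $p(z)$ for every $z\in Z$.*

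**Proof.** Let $t>0$, $g(x)+tz\in-S$ and $x\in B_k$. Every $\lambda\in M_k$ satisfies $\alpha-1/k\le f(x)-t\lambda z$. Letting $k\to\infty$ and then taking the infimum over $x$ and $t$ gives $\lim_k\sigma_{M_k}(z)\le p(z)$.

Now fix $k$ and real numbers $r<r'<p(z)$. Since $B_k$ is weakly compact, the convex set

$$
E_k=\{(w,s)\mid g(x)+w\in-S\text{ and } f(x)\le s\text{ for some }x\in B_k\}
$$

is closed. For any $t_0>0$ it misses the segment $\{(tz,\alpha-1/k+tr')\mid 0\le t\le t_0\}$. Separate the two sets strictly. The hyperplane is not vertical, because $(0,f(x_0))\in E_k$ lies above the end point $(0,\alpha-1/k)$. So there are $\lambda\in Z'$ and $\gamma\in\mathbb R$ with

$$
s-\lambda w>\gamma>\alpha-1/k+t(r'-\lambda z)\qquad\forall (w,s)\in E_k,\ \forall t\in[0,t_0].
$$

The points $(w,f(x_0))$ with $w\in-S$ show that $\lambda\in S^+$ and $\gamma<f(x_0)$. The points $(-g(x),f(x))$ with $x\in B_k$, together with $t=0$, show that $\lambda\in M_k$. Taking $t=t_0$ gives

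$$
r'-\lambda z<\frac{f(x_0)-\alpha+1/k}{t_0}.
$$

For large $t_0$ we obtain $\lambda z>r$. The case $z=0$ shows that $M_k\ne\emptyset$, and the general case shows that $\sigma_{M_k}\ge p$. □

**Corollary 2.1** *For each $z\in Z$ there is a sequential multiplier $\Lambda$ with $\Lambda(z)=p(z)$.*

**Proof.** By Theorem 2.1 we can choose $\lambda_n\in M_n$ with $\lambda_nz\to p(z)$. Then $\Lambda(\cdot)\le\sigma_{M_k}$ for every $k$, and Lemma 2.1 applies. □

Thus each single direction can be handled. All directions can be handled together if $Z$ is separable and $p$ is lower semicontinuous, as happens under Slater's condition. Indeed, $p$ is then the supremum of countably many continuous linear functionals. They lie in $S^+$, since $p\le0$ on $-S$, and we may list each of them infinitely often. The question therefore concerns the points at which $p$ is not lower semicontinuous.

## 3 Exact Sequential Multipliers

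In this section $Z$ is a finite dimensional Euclidean space. By a **chain** we mean any decreasing sequence $(M_k)$ of nonempty closed convex subsets of $Z'$. For a chain we write

$$
\sigma_k=\sigma_{M_k},\qquad p=\inf_k\sigma_k,\qquad Q=\operatorname{cl}\operatorname{dom}p .
$$

By Theorem 2.1 this agrees with our earlier notation for the chain of $(P)$.

A set $G\subset Z\times\mathbb R$ is **reached** if, for every $k$, there is a sequence $\Lambda\subset M_k$ such that $\Lambda(\cdot)\le p$ on $Z$ and $r\le\Lambda(z)$ for all $(z,r)\in G$. A set $D\subset Z$ is **priced** if $\{(z,r)\mid z\in D,\ r\le p(z)\}$ is reached. The chain is **exact** if $Z$ is priced. If the chain of $(P)$ is exact, then $(P)$ has an exact multiplier, by Lemma 2.1.

### Three Ways of Pricing

**Lemma 3.1** (i) *Countable unions of reached sets are reached, and countable unions of priced sets are priced.*

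(ii) *If $D$ is $\sigma$-compact and $p|_D$ is upper semicontinuous, then $D$ is priced. In particular, relatively open convex subsets of $\operatorname{dom}p$ and $\sigma$-compact subsets of $Z\setminus\operatorname{dom}p$ are priced.*

**Proof.** (i) Fix $k$. For the $j$-th set choose a suitable sequence $\Lambda^j\subset M_{k+j}$, and list the terms of all these sequences in one sequence $\Lambda$. Then $\Lambda(\cdot)\ge\Lambda^j(\cdot)$ for all $j$. Moreover,

$$
\Lambda(z)\le\max\{\Lambda^1(z),\dots,\Lambda^{j-1}(z),\sigma_{k+j}(z)\}\le\sigma_{k+j}(z).
$$

Let $j\to\infty$.

(ii) The hypograph of $p|_D$ is $\sigma$-compact, so it suffices to reach a compact subset $G$ of it. For each $j$, the open sets $\{(z,r)\mid\lambda z>r-1/j\}$, $\lambda\in M_j$, cover $G$. Choose a nonempty finite set $A_j\subset M_j$ that gives a subcover. The sequence listing $A_k,A_{k+1},\dots$ has the required properties. The last assertion follows from Lemma 1.1(i). □

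The second lemma is a facial reduction step in the spirit of Borwein and Wolkowicz [4].

**Lemma 3.2** *Let $0\ne\nu\in Z'$ satisfy $\nu\le0$ on $Q$, and let $W=\ker\nu$. If the chain $M_k^W=\operatorname{cl}\{\lambda|_W\mid\lambda\in M_k\}$ on $W$ is exact, then $W$ is priced.*

**Proof.** The support function of $M_k^W$ is $\sigma_k|_W$. Given $k$, choose $(\mu_n)\subset M_k^W$ whose upper limit is $p|_W$. Choose $\lambda_n'\in M_k$ with $\|\lambda_n'|_W-\mu_n\|\le1/n$, and put

$$
\lambda_n=\lambda_n'+n(1+\|\lambda_n'\|)\nu .
$$

Since $\nu\le0$ on $\operatorname{dom}\sigma_k$, we have $\lambda_n\le\sigma_k$, that is, $\lambda_n\in M_k$. On $W$ we have $\Lambda(\cdot)=p$. If $\nu z<0$ then $\Lambda(z)=-\infty$, and if $\nu z>0$ then $p(z)=+\infty$. □

The third lemma needs no continuity of $p$. It adapts to linear functionals the point-finite coverings that are used to write functions as upper limits of continuous functions.

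**Lemma 3.3** *Suppose that $Q$ is pointed. Let $D$ be a compact set of unit vectors, each generating an extreme ray of $Q$. Then $\mathbb R_+D$ is priced.*

**Proof.** By homogeneity and Lemma 3.1(i), it suffices to reach $\{(z,r)\mid z\in D,\ p(z)>r\}$ for each fixed rational $r$. Let $\Sigma$ be the set of unit vectors in $Q$. The set $U_j=\{z\in\Sigma\mid\sigma_j(z)>r\}$ is open in $\Sigma$. Put $\rho_j(z)=\min\{1,d(z,\Sigma\setminus U_j)\}$, where $d(z,\emptyset)=+\infty$. For $i\ge1$ define the disjoint compact sets

$$
D_{ji}=\Big\{z\in D\ \Big|\ \tfrac1{i+1}\le\rho_j(z)\le\tfrac1i\Big\},\qquad
Y_{ji}=\Big\{z\in\Sigma\ \Big|\ \rho_j(z)\le\tfrac1{i+2}\ \text{ or }\ \rho_j(z)\ge\tfrac2i\Big\}.
$$

For fixed $j$, the sets $D_{ji}$ cover $D\cap U_j$, and each $z\in\Sigma$ belongs to $Y_{ji}$ for all large $i$.

We claim that for each $u\in D_{ji}$ there is $\lambda\in M_j$ with

$$
\lambda u>r\qquad\text{and}\qquad\lambda\le-i\ \text{ on }Y_{ji}. \tag{1}
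$$

This is clear if $Y_{ji}$ is empty. Otherwise let $Y=\operatorname{conv}Y_{ji}$, a compact set. The ray $R=\mathbb R_+u$ is a face of $Q$ that misses $Y_{ji}$, so it misses $Y$. In particular $0\notin Y$. Since $Q$ is pointed, Lemma 1.1(ii) shows that the cone

$$
\operatorname{epi}\sigma_j+\mathbb R_+(Y\times\{-i\})
$$

is closed. It is the epigraph of a lower semicontinuous sublinear function $q$ with $q\le\sigma_j$ on $Z$ and $q\le-i$ on $Y$. If $w+ty\in R$ with $w\in Q$, $y\in Y$ and $t\ge0$, then $ty\in R$, and so $t=0$. Hence $q=\sigma_j$ on $R$. Thus $q(0)=0$, so $q$ is proper and is the supremum of its linear minorants. As $q(u)>r$, one of these minorants satisfies (1). It belongs to $M_j$ because $q\le\sigma_j$.

By compactness there is a finite set $A_{ji}\subset M_j$ whose members are all at most $-i$ on $Y_{ji}$, and such that $\max_{\lambda\in A_{ji}}\lambda u>r$ for $u\in D_{ji}$. Let $A_{j0}$ consist of one element of $M_j$. Given $k$, let $\Lambda$ list all the sets $A_{ji}$ with $j\ge k$ and $i\ge0$.

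Let $z\in\Sigma$, $l\ge k$ and $c\in\mathbb R$. All but finitely many of the terms with $j<l$ are at most $c$ at $z$. The terms with $j\ge l$ are at most $\sigma_l(z)$ there. Hence $\Lambda(z)\le p(z)$. This extends to $Q$ by homogeneity, and $p=+\infty$ outside $Q$. Finally, if $z\in D$ and $p(z)>r$, then $z\in U_j$ for every $j$. Each $j\ge k$ then contributes a term exceeding $r$ at $z$, so $\Lambda(z)\ge r$. □

### Programs with Few Constraints

**Theorem 3.1** *A chain is exact if $\dim Z\le3$, or if $\dim Z=4$ and $Q$ is polyhedral.*

**Proof.** We use induction on $\dim Z$, the case $Z=\{0\}$ being trivial. By Lemma 3.1, the sets $Z\setminus Q$ and $\operatorname{int}Q=\operatorname{int}\operatorname{dom}p$ are priced. It remains to price the boundary of $Q$.

If $Q$ is polyhedral, its boundary is covered by finitely many hyperplanes $\ker\nu$ with $\nu\le0$ on $Q$. These are priced by Lemma 3.2 and the induction hypothesis.

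If $\dim Z\le3$ and $Q$ is not polyhedral, then $\dim Z=3$ and $Q$ is the cone over a planar convex body. The extreme points of such a body form a compact set, so the union of the extreme rays of $Q$ is priced by Lemma 3.3. Every other boundary point of the body lies on one of its countably many edges. Each edge spans a supporting plane of $Q$, which is priced by Lemma 3.2. Now apply Lemma 3.1(i). □

**Theorem 3.2** *The problem $(P)$ has an exact multiplier in each of the following cases:*

(i) *$\dim Z\le3$;*

(ii) *$\dim Z=4$, $S$ is polyhedral, and $g$ is Gâteaux differentiable at some feasible point.*

**Proof.** By Theorem 3.1 we need only show that $Q$ is polyhedral in case (ii). We may take $x_0$ to be the point of differentiability. Note that

$$
\operatorname{dom}p=-\mathbb R_+\big(g(X)+S\big). \tag{2}
$$

So $\nu\le0$ on $Q$ if and only if $\nu\in S^+$ and $\nu g\ge0$ on $X$. For $\nu\in S^+$ the function $\nu g$ is convex and $\nu g(x_0)\le0$. Hence $\nu g\ge0$ if and only if $\nu g(x_0)=0$ and $\nu\circ g'(x_0)=0$. Thus the polar of $Q$ is the intersection of $S^+$ with a linear subspace, and $Q$ is polyhedral. □

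### Analytic Programs

The next proof uses the faithful convexity of analytic convex functions, a notion due to Rockafellar [13].

**Theorem 3.3** *Let $Z=\mathbb R^m$ and $S=\mathbb R^m_+$. If each $g_i$ is real analytic on every line in $X$, then $(P)$ has an exact multiplier.*

**Proof.** Consider pairs $(Y,I)$, where $Y$ is an affine subspace containing $x_0$ and $I\subset\{1,\dots,m\}$. We require that, for each $i\notin I$, the function $g_i$ is affine on $Y$ and $g_i(x_0)=0$. Put

$$
S_I=\{s\in\mathbb R^m_+\mid s_i=0\ \ \forall i\notin I\},\qquad D(Y,I)=\mathbb R_+\big(g(Y)+S_I\big).
$$

We show, by induction on its dimension, that the convex cone $D=D(Y,I)$ is a finite union of relatively open convex sets.

As in the proof of Theorem 3.2, a vector $\nu$ is nonnegative on $D$ if and only if $\nu_i\ge0$ for $i\in I$, $\nu g(x_0)=0$, and all directional derivatives of $\nu g|_Y$ at $x_0$ vanish. Hence $\operatorname{cl}D$ is polyhedral. So $D$ is the union of its relative interior and finitely many cones $D\cap\ker\nu$ of smaller dimension, with $\nu\ge0$ on $D$. For such a $\nu$ we have $D\cap\ker\nu=D(Y',I')$, where

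$$
Y'=\{y\in Y\mid\nu g(y)=0\},\qquad I'=\{i\in I\mid\nu_i=0\}.
$$

The set $Y'$ is convex and contains $x_0$. By analyticity it contains the line through any two of its points, so it is affine. For $i\in I\setminus I'$, the identity $\nu_ig_i=-\sum_{l\ne i}\nu_lg_l$ on $Y'$ shows that $g_i$ is concave, hence affine, on $Y'$. Also $g_i(x_0)=0$, because $\nu g(x_0)=0$ is a sum of nonpositive terms. The induction hypothesis therefore applies to $(Y',I')$.

By (2), $\operatorname{dom}p$ is a finite union of relatively open convex sets. These sets are locally closed, so $Z\setminus\operatorname{dom}p$ is $\sigma$-compact. Lemma 3.1 completes the proof. □

### Semidefinite Programs

**Theorem 3.4** *Let $X=\mathbb R^d$ and $Z=\mathbb R^m$, and suppose that $G=\{(x,z)\mid g(x)+z\in-S\}$ is semialgebraic. Then $(P)$ has an exact multiplier.*

**Proof.** Apply Lemma 1.1(iii) to $G$. On $T_i$ we have $F(z)=\inf_{c\in C_i}f(x_i(z,c))$, so $F|_{T_i}$ is upper semicontinuous. The sets

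$$
T_{ij}=\{z\mid tz\in T_i\ \ \forall t\in(0,1/j]\}
$$

are semialgebraic, and hence $\sigma$-compact. They cover $Z$, because each set $\{t>0\mid tz\in T_i\}$ is a finite union of points and intervals. The difference quotients of $F$ are monotone, so

$$
p(z)=\inf_{0<t\le1/j}\frac{F(tz)-\alpha}{t}.
$$

Hence $p|_{T_{ij}}$ is upper semicontinuous, and Lemma 3.1 applies. □

The objective need not be semialgebraic. Taking for $S$ the cone of positive semidefinite matrices gives the following result.

**Corollary 3.1** *Let $f:\mathbb R^d\to\mathbb R$ be convex, let $A_0,\dots,A_d$ be symmetric matrices of the same order, and let*

$$
F(W)=\inf\Big\{f(x)\ \Big|\ A_0+\sum_{i=1}^dx_iA_i\succeq W\Big\}.
$$

*If $F(0)$ is finite, then there are matrices $Z_n\succeq0$ such that $F'(0;W)=\limsup_n\operatorname{Tr}[Z_nW]$ for every symmetric $W$.*

**Example 3.1** The following program, which has a duality gap, is Example 3.1 of [5]:

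$$
\text{Minimize } x_1\quad\text{subject to}\quad\begin{pmatrix}0&x_1&0\\x_1&x_2&0\\0&0&1\end{pmatrix}\succeq0 .
$$

Inspection of the perturbed constraint gives $F'(0;W)=-\infty$ if $w_{11}<0$, and $F'(0;W)=w_{12}$ if $w_{11}=w_{13}=0$. In all other cases $F'(0;W)=+\infty$.

The multiplier $(\hat Z_n)$ found in [5] has $\operatorname{Tr}[\hat Z_nW]=nw_{11}+w_{12}+w_{22}/n$. It is not exact, since it misses the directions with $w_{11}=0\ne w_{13}$. Let $u_n=(n^2,0,(-1)^n/n)^T$ and $Z_n=\hat Z_n+u_nu_n^T$. Then

$$
\operatorname{Tr}[Z_nW]=(n^4+n)w_{11}+2(-1)^nnw_{13}+w_{12}+\frac{w_{22}}n+\frac{w_{33}}{n^2},
$$

so $(Z_n)$ is exact.

## 4 Programs without Exact Multipliers

We now show that both dimension bounds in Theorem 3.2 are sharp. The obstruction comes from a three dimensional convex body in which each edge of a certain family can be pivoted slightly about one end point. The new edge can then be pivoted about its other end point, and so on indefinitely.

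Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$, let $\mathbf 1=(1,1,1,1)$, and let $H=\{y\mid\sum_iy_i=1\}$. Affine functions on $H$ are identified with linear functionals on $\mathbb R^4$.

**Lemma 4.1** *There are a countable set $V\subset\{y\in H\mid\|y\|<2\}$ and a set $\mathcal E$ of ordered pairs of distinct points of $V$, containing all $(e_i,e_j)$ with $i\ne j$, such that for each $(u,v)\in\mathcal E$:*

(i) *some affine function vanishes at $u$ and $v$ and is positive on the rest of $V$;*

(ii) *for every $\epsilon>0$ there is $w\in V$ with $0<\|w-u\|<\epsilon$ and $(v,w)\in\mathcal E$.*

**Proof.** Start with the points $e_i$, and assign the function $1-y_i-y_j$ to the pair $(e_i,e_j)$. Suppose that finitely many points and pairs have been chosen, and that the assigned functions satisfy (i) for these points. Let $\Pi$ be the convex hull of the points, a three dimensional polytope. The zero set in $\Pi$ of each assigned function is an edge.

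Take a chosen pair $(u,v)$ and $\epsilon>0$. Let $\Delta$ be a facet of $\Pi$ containing $[u,v]$. Choose affine functions $\phi,\psi\ge0$ on $\Pi$ whose zero sets in $\Pi$ are $\Delta$ and $\{v\}$, respectively. Pick $w'$ in the relative interior of $\Delta$ with $\|w'-u\|<\epsilon$. Since $w'$ lies on no edge, $\psi$ and all the assigned functions are positive at $w'$. Also $\|w'\|<2$. Move $w'$ slightly to a point $w\in H$ with $\phi(w)<0$, keeping all these strict inequalities.

Add the point $w$ and the pair $(v,w)$, and assign to this pair the function

$$
\psi(w)\phi-\phi(w)\psi .
$$

It vanishes at $v$ and $w$ and is positive on $\Pi\setminus\{v\}$. So (i) is preserved. Repeat this step in such an order that every pair is eventually treated with every $\epsilon=1/j$. □

Enumerate $V=\{v_1,v_2,\dots\}$. Let $K=\operatorname{cl}\operatorname{conv}V$ and $C=\mathbb R_+K$. The cone $C$ is closed and contains $\mathbb R^4_+$. For $y\in K$ define

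$$
h(y)=-\sup\Big\{\sum_jc_j\ \Big|\ c_j\ge0,\ \text{finitely many nonzero},\ y-\sum_jc_jv_j\in C\Big\}. \tag{3}
$$

Adding coordinates shows that $-1\le h\le0$. Clearly $h=-1$ on $V$.

**Lemma 4.2** *For $i=1,2,\dots$ let $(a^i_n)_n$ be a sequence of affine functions on $H$ with $\limsup_na^i_n\le h$ on $K$. Then there is $\bar y\in K$ such that $h(\bar y)=0$ and $\limsup_na_n^i(\bar y)\le-1/4$ for every $i$.*

**Proof.** Define the closed sets $N_0=\emptyset$ and $N_k=\bigcup_{j\le k}(v_j/k+C)$. If a point $y\in K$ lies in no $N_k$, then $y-cv_j\notin C$ for all $j$ and all $c>0$. In that case $h(y)=0$.

We construct points $w_0,w_1,\dots\in V$, integers $n_0<n_1<\cdots$ and radii $\delta_1,\delta_2,\dots>0$. Writing $y_k=(w_{k-1}+w_k)/2$, we require for every $k\ge1$:

(a) $(w_{k-1},w_k)\in\mathcal E$ and $w_k\notin\{v_1,\dots,v_k\}$;

(b) $a_n^i(w_k)<-1/2$ whenever $i\le k$ and $n\ge n_k$;

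(c) $a^i_n(y)<-1/2$ whenever $y\in H$, $\|y-w_{k-1}\|\le\delta_k$, $i\le k-1$ and $n_{k-1}\le n<n_k$;

(d) no point within distance $\delta_k$ of $y_k$ lies in $N_{k-1}$;

(e) $\delta_{k+1}\le\delta_k/2$ and $\|w_{k+1}-w_{k-1}\|\le\delta_k/2$.

Start with $n_0=1$ and a pair $(w_0,w_1)\in\mathcal E$ with $w_1\ne v_1$. Suppose that $w_k$ has been chosen. Since $h(w_k)=-1$, we can choose $n_k>n_{k-1}$ satisfying (b).

Condition (c) consists of finitely many strict inequalities. They hold at $y=w_{k-1}$ by (b) for $k-1$, so they hold for all small $\delta_k$. Next, let $\ell$ be the function given by Lemma 4.1(i) for $(w_{k-1},w_k)$. It is nonnegative on $C$, and by (a) it is positive at $v_1,\dots,v_{k-1}$. Hence it is positive on $N_{k-1}$, while $\ell(y_k)=0$. So (d) also holds for all small $\delta_k$. Fix such a $\delta_k$, with $\delta_k\le\delta_{k-1}/2$ if $k\ge2$. Lemma 4.1(ii) now provides $w_{k+1}$ satisfying (a) and (e).

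By (e), the even and the odd terms of $(w_k)$ converge to points $\xi$ and $\eta$ of $K$. For each $k\ge1$, one of these points is within $\delta_k$ of $w_{k-1}$, and the other is within $\delta_{k+1}$ of $w_k$. Thus $\bar y=(\xi+\eta)/2$ is within $\delta_k$ of $y_k$ for every $k$. By (d), $h(\bar y)=0$.

Fix $i$. Every $n\ge n_i$ lies in an interval $[n_{k-1},n_k)$ with $k-1\ge i$. So (c) gives

$$
\min\{a_n^i(\xi),a_n^i(\eta)\}<-1/2\qquad\forall n\ge n_i .
$$

On the other hand,

$$
\limsup_n\max\{a_n^i(\xi),a_n^i(\eta)\}\le\max\{h(\xi),h(\eta)\}\le0 .
$$

As $a^i_n(\bar y)$ is the average of this minimum and this maximum, its upper limit is at most $-1/4$. □

**Theorem 4.1** *For every $m\ge4$ there is a problem $(P)$ with $X=\mathbb R^4$, $S=\mathbb R^m_+$ and Lipschitz convex data such that:*

(i) *$(P)$ has a solution and an ordinary Lagrange multiplier, and satisfies the closed cone condition;*

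(ii) *for every countable family of sequential multipliers there is a direction $z$ with $F'(0;z)=0$ and $\Lambda(z)\le-1/4$ for all members $\Lambda$ of the family.*

*For every $m\ge5$ there is a solvable problem with $X=\mathbb R^5$, $S=\mathbb R^m_+$, a linear objective and $C^\infty$ convex constraints for which* (ii) *holds.*

**Proof.** Adding constraints that vanish identically preserves (i) and (ii). So it suffices to take $m=4$ in the first assertion and $m=5$ in the second. In $\mathbb R^4\times\mathbb R$ put

$$
E=\operatorname{conv}\Big(\{0\}\cup(K\times\{0\})\cup\{\tfrac1j(v_j,-1)\mid j\ge1\}\Big),\qquad E^+=E+\mathbb R^5_+ .
$$

The set $E$ is the convex hull of a compact set. Hence $E$ is compact and $E^+$ is closed. Define

$$
f(x)=\min\{t\mid(x+t\mathbf 1,t)\in E^+\},\qquad g(x)=x+f(x)\mathbf 1\qquad(x\in\mathbb R^4).
$$

The function $f$ is finite, convex and 1-Lipschitz for the maximum norm. We have $(g(x),f(x))\in E^+$ for all $x$. Conversely, if $(y,s)\in E^+$, then $x=y-s\mathbf 1$ satisfies $f(x)\le s$ and $g(x)\le y$. Therefore

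$$
F(-y)=\inf\{s\mid(y,s)\in E^+\}. \tag{4}
$$

(i) Every $(y,s)\in E^+$ satisfies $y\in C$ and $s\ge-\sum_iy_i$. Writing $\gamma(x)=\sum_ig_i(x)$, we get

$$
\|g(x)\|\le2\gamma(x),\qquad f(x)+\gamma(x)\ge0 .
$$

For $s\ge0$ we have $(0,s)\in E^+$, so $-s\mathbf 1$ is feasible and $f(-s\mathbf 1)\le s$. It follows that $\alpha=0$, that $0$ is a solution, and that $\mathbf 1$ is a Lagrange multiplier.

Let $A$ be the feasible set. Given $x$, take $s=\max\{f(x),0\}$. Then

$$
d(x,A)\le\|x+s\mathbf 1\|=\|g(x)+(s-f(x))\mathbf 1\|\le4\gamma(x).
$$

If $(u,\beta)\in\operatorname{epi}\sigma_A$, then $ux-\beta\le\|u\|\,d(x,A)\le4\|u\|\gamma(x)$ for all $x$. So $(u,\beta)\in\operatorname{epi}(\lambda g)^*$ for $\lambda=4\|u\|\mathbf 1$. Thus $\bigcup_{\lambda\ge0}\operatorname{epi}(\lambda g)^*$ contains the closed set $\operatorname{epi}\sigma_A$. The reverse inclusion always holds, and the closed cone condition follows.

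(ii) By (4), $F'(0;-y)=\inf\{s\mid(y,s)\in\mathbb R_+E^+\}$. The cone $\mathbb R_+E^+$ is generated by $C\times\mathbb R_+$ and the vectors $(v_j,-1)$. Comparing with (3), we find

$$
F'(0;-y)=h(y)\qquad\forall y\in K. \tag{5}
$$

Let $\Lambda^i=(\lambda^i_n)_n$, $i\ge1$, be sequential multipliers. By Lemma 2.1 and (5), the functions $a_n^i(y)=-\lambda_n^iy$ satisfy the hypothesis of Lemma 4.2. Take $z=-\bar y$.

For the smooth example, write $E=\bigcap_j\{b_j\le0\}$, where the $b_j$ are affine and $|b_j(0)|+\|\nabla b_j\|\le1$. Let $\varphi\ge0$ be a $C^\infty$ convex function on $\mathbb R$ whose zero set is $(-\infty,0]$. The series $\theta=\sum_j2^{-j}\varphi\circ b_j$ converges locally uniformly with all its derivatives. So $\theta$ is a nonnegative $C^\infty$ convex function with zero set $E$. The problem

$$
\text{Minimize } s\quad\text{subject to}\quad y_i\le0\ \ (i=1,\dots,4),\quad\theta(y,s)\le0
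$$

has the solution $0$. On perturbations whose fifth coordinate is zero, its value function is given by (4). The proof of (ii) applies to these perturbations. □

Theorems 3.2, 3.3 and 4.1 together establish the table in Section 1.

## 5 Upper Limits and Infinite Dimensional Perturbations

The upper limit of a sequence of continuous functions has $F_\sigma$ strict sublevel sets. In the classical theory of Baire functions this condition is also sufficient (see [8]). In view of the Fenchel–Moreau theorem, one might expect that affine functions suffice when the function is also convex.

**Theorem 5.1** *For $d\ge1$ the following statements are equivalent:*

(i) *$d\le2$;*

(ii) *every convex function $\varphi:\mathbb R^d\to[-\infty,+\infty]$ whose sets $\{\varphi<r\}$, $r\in\mathbb R$, are $F_\sigma$ is the pointwise upper limit of a sequence of affine functions.*

**Proof.** [(i) ⇒ (ii)] We may assume that $\varphi\not\equiv+\infty$. The strict epigraph of $\varphi$ is the union of the sets $\{\varphi<r\}\times[r,\infty)$ over rational $r$. It is convex and $\sigma$-compact, so it is the union of an increasing sequence of nonempty compact convex sets $C_k$. The functions $\varphi_k(x)=\inf\{r\mid(x,r)\in C_k\}$ are proper, convex and lower semicontinuous, and they decrease to $\varphi$. The sets

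$$
M_k=\{(c,a)\in\mathbb R\times\mathbb R^d\mid c+ax\le\varphi_k(x)\ \ \forall x\}
$$

form a chain on $\mathbb R^{d+1}$ with $\sigma_{M_k}(1,x)=\varphi_k(x)$. This chain is exact by Theorem 3.1.

[(ii) ⇒ (i)] For the problem in Theorem 4.1 with $m=4$, let $\varphi(y)=F'(0;-y)$ on $H\cong\mathbb R^3$. By Theorem 2.1, $\varphi$ is a decreasing limit of lower semicontinuous convex functions. So it is convex and its strict sublevel sets are $F_\sigma$. By (5) and Lemma 4.2, it is not an upper limit of affine functions. For $d>3$, compose $\varphi$ with a projection onto $\mathbb R^3$. □

Finally, we show that the finite dimension of $Z$ in Section 3 matters even for linear equations.

**Proposition 5.1** *Let $Z$ be separable, $S=\{0\}$ and $f\in X'$. Let $g(x)=Tx-b$, where $T$ is a bounded linear operator. Then $(P)$ has an exact multiplier if and only if $T$ has closed range.*

**Proof.** Since $\alpha$ is finite, $f$ vanishes on $\ker T$. Passing to the quotient, we may assume that $T$ is injective. Then $p(-Tu)=f(u)$ for $u\in X$, and $p=+\infty$ outside $T(X)$. If $T(X)$ is closed, then $p$ is lower semicontinuous, and the remark after Corollary 2.1 applies.

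Conversely, let $\Lambda$ be exact. Exactness at $Tu$ and $-Tu$ gives $\lambda_nTu\to-f(u)$. By the uniform boundedness principle, $Ju=(Tu,(\lambda_nTu)_n)$ defines a bounded injective operator from $X$ into $Z\times c$, where $c$ is the space of convergent sequences.

If $(z,s)$ is in the closure of $J(X)$, then $s_n=\lambda_nz$ for all $n$. Hence $p(z)=\Lambda(z)$ is finite, so $z\in T(X)$ and $(z,s)\in J(X)$. Thus $J$ has closed range, and for some $\kappa>0$,

$$
\|Tu\|+\sup_n|\lambda_nTu|\ge\kappa\|u\|\qquad\forall u\in X .
$$

Suppose that $T(X)$ is not closed. Then $T$ is not an isomorphism on any closed subspace of finite codimension. By [11, Proposition 2.c.4], there is an infinite dimensional closed subspace $Y\subset X$ with $\|T|_Y\|\le\kappa/2$. The last inequality shows that $Y$ embeds isomorphically in $c$. But $Y$ is reflexive, whereas every infinite dimensional closed subspace of $c\cong c_0$ contains a copy of $c_0$ [11, Proposition 2.a.2]. This contradiction completes the proof. □
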